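# A Binomial Law for False Outliers in Robust Subspace Tracking with Missing Data

Claude

*Autonomous unpublished manuscript*

## I. Problem Statement and Main Results

The PETRELS-ADMM tracker of Thanh, Dung, Trung and Abed-Meraim [1] locates outliers by an $\ell_1$-penalized fit and discards them before updating the subspace. How many clean entries does this step throw away, and how much accuracy does it lose when there is nothing to reject?

The fit uses whichever rows of the current subspace estimate happen to be observed. These rows may be few and badly conditioned, so neither asymptotics nor incoherence can be assumed. We show that the false alarms nevertheless obey a sharp binomial bound, for every subspace and every pattern of missing entries. At the standard Huber threshold, the fit also keeps at least 84% of the efficiency of least squares.

### A. Setting

Fix a time $t$ at which $m$ entries are observed. Let $\mathbf D$ consist of the observed rows of the subspace estimate $\mathbf U_{t-1}$, and put $d=\operatorname{rank}\mathbf D$ and $k=m-d$. Let $\boldsymbol\Pi$ be the orthogonal projector onto the range of $\mathbf D$, and put $\mathbf Q=\mathbf I-\boldsymbol\Pi$ and $h_i=\Pi_{ii}$.

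The observation is $\mathbf x=\mathbf x^0+\sigma\mathbf g$, where $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_m)$ and $\mathbf D,\mathbf x^0$ are fixed. We study exact minimizers of the outlier-rejection problem
$$
(\hat{\mathbf w},\hat{\mathbf s})\in\operatorname*{argmin}_{\mathbf w,\mathbf s}\ \|\mathbf D\mathbf w+\mathbf s-\mathbf x\|_2^2+\rho\|\mathbf s\|_1,\qquad \tau\triangleq\frac{\rho}{2\sigma}>0. \tag{1}
$$
Entry $i$ is *flagged* if $\hat s_i\ne0$, and $N(\tau)$ is the number of flagged entries. For almost every $\mathbf D$, the vector $\hat{\mathbf s}$ is unique for all $\mathbf x$ (see Section V). In case of ties, we take a sparsest $\hat{\mathbf s}$ in Theorems 1 and 2, and the one of least Euclidean norm in Theorem 3.

Let $\gamma$ be a standard normal variable with density $\varphi$ and upper tail $\bar\Phi$. Define
$$
q=2\bar\Phi,\qquad H=\varphi/\bar\Phi,\qquad M(x)=H(x)-x,\qquad \Psi_j(x)=\mathbb E(\gamma-x)_+^j .
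$$
Then $\Psi_1=M\bar\Phi$ and $\Psi_2(x)=\bar\Phi(x)-x\Psi_1(x)$. We also use the function
$$
\ell(x)=2\bar\Phi(x)+2x\Psi_1(x)=1-\mathbb E\min(\gamma^2,x^2),\qquad x\ge0,
$$
which is decreasing. The notation $X\le_{\rm st}X'$ means that $\mathbb P(X\ge j)\le\mathbb P(X'\ge j)$ for all $j$.

### B. Main Results

**Theorem 1** *(Binomial law): Let $\mathbf x^0\in\operatorname{range}(\mathbf D)$. For every $\mathbf D$ and every $\tau>0$,*
$$
N(\tau)\le_{\rm st}\operatorname{Bin}\big(k,q(\tau)\big). \tag{2}
$$
*The two laws coincide when the range of $\mathbf D$ is spanned by coordinate vectors. Moreover, for $0<\tau_1<\tau_2$,*
$$
N(\tau_2)\le_{\rm st}\operatorname{Bin}\big(N(\tau_1),\,q(\tau_2)/q(\tau_1)\big). \tag{3}
$$

Thus the $m$ dependent decisions made by (1) are never worse than $m-d$ independent tests. By (3), raising the penalty removes false alarms, in law, at least as fast as independent thinning. This holds although the flagged set need not shrink on a given sample.

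The next result allows $\mathbf x^0$ to contain true outliers and subspace error.

**Theorem 2** *(Outliers and subspace error): Let $\mathbf x^0$ be arbitrary. Let $(\mathbf w^0,\mathbf s^0)$ be a sparsest solution of (1) with data $\mathbf x^0$, let $\mathcal S$ be the support of $\mathbf s^0$, and put $\mathbf y^0=\mathbf x^0-\mathbf D\mathbf w^0-\mathbf s^0$. For any $\delta\in(0,\tau]$, put*
$$
e=\#\{i\notin\mathcal S:\ |y_i^0|>\sigma(\tau-\delta)\}.
$$
*Let $\mathcal E$ be the event that $\operatorname{sign}\hat s_i=\operatorname{sign}s_i^0$ for all $i\in\mathcal S$, and let $N'$ count the flagged entries outside $\mathcal S$. Then, for all $j\ge1$,*
$$
\mathbb P\big(\mathcal E,\ N'\ge 2e+j\big)\le\mathbb P\Big(\operatorname{Bin}\big((k-|\mathcal S|-2e)_+,\,q(\delta)\big)\ge j\Big). \tag{4}
$$

**Theorem 3** *(Efficiency): Let $\mathbf x^0\in\operatorname{range}(\mathbf D)$ and $\tau\ge1.2$. For every $\mathbf D$,*
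$$
\mathbb E\|\mathbf D\hat{\mathbf w}-\mathbf x^0\|_2^2\le\Big(1+2\Psi_2(\tau)+\frac{\ell(\tau)}{2\tau^2-1}\Big)\sigma^2d. \tag{5}
$$

Least squares has risk $\sigma^2d$. At the standard value $\tau=1.345$, the factor in (5) is below $1.18$.

Theorems 1 and 2 rest on two lemmas.

**Lemma 1.** *Let $\mathbf 0\prec\mathbf G\preceq\mathbf I_j$, and let $\mathbf b\in[0,\infty)^j$ have at most $e$ entries smaller than $\delta>0$. Let $\boldsymbol\mu$ be the mean of the probability density proportional to $\exp(-\mathbf b^\top\boldsymbol\lambda-\frac12\boldsymbol\lambda^\top\mathbf G\boldsymbol\lambda)$ on $[0,\infty)^j$. Then*
$$
\|\mathbf b\|_2^2+\mathbf b^\top\boldsymbol\mu\ge(j-2e)\,\delta H(\delta). \tag{6}
$$

**Lemma 2.** *Let $\mathbf a_1,\dots,\mathbf a_L\in\mathbb R^k$ be such that every linearly independent subfamily has Gram matrix $\preceq\mathbf I$. Let $\mathbf b\in[0,\infty)^L$ have at most $e$ entries smaller than $\delta>0$. For $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I_k)$, consider*
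$$
\min_{\boldsymbol\lambda\ge\mathbf 0}\ \tfrac12\Big\|\mathbf z-\sum_i\lambda_i\mathbf a_i\Big\|_2^2+\mathbf b^\top\boldsymbol\lambda. \tag{7}
$$
*Call a minimizer basic if the $\mathbf a_i$ with $\lambda_i>0$ are linearly independent. Almost surely, all basic minimizers have the same support size $N_{\mathbf b}$, and*
$$
N_{\mathbf b}\le_{\rm st}2e+\operatorname{Bin}\big((k-2e)_+,q(\delta)\big). \tag{8}
$$
*If $e=0$ and $0<\theta_0<1$, then also $N_{\mathbf b}\le_{\rm st}\operatorname{Bin}\big(N_{\theta_0\mathbf b},\,q(\delta)/q(\theta_0\delta)\big)$.*

### C. Related Work

Problem (1) is Huber regression in $\mathbf w$ and a Lasso problem in $\mathbf s$ [2], [3]. False detection rates of related trimming rules are known asymptotically [4]. For the Lasso, support sizes have been bounded under sparse eigenvalue conditions and sufficiently large penalties [5], [6]. Their variance is bounded in [7], and their concentration for Gaussian designs is proved in [8]. Theorem 1 bounds the entire distribution, is attained, and restricts neither the matrix nor the penalty.

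The closest exact result is geometric. The first tail inequality in (2), $\mathbb P(N=0)\ge(1-q)^k$, says that coordinate sections of a cube have the least Gaussian measure. This is the known Gaussian form of Vaaler's theorem [9], [10]. To our knowledge, the other $k-1$ tail inequalities are new, as are (3) and (4) beyond their first tails.

The classical 95% efficiency at $\tau=1.345$ is asymptotic [11]. Later work treats random designs [12] or regular fixed designs [13]. The finite-sample bound of [14] covers far more general noise, but it assumes a well-spread column space and has an unspecified constant. For Gaussian noise, Theorem 3 removes every design condition and gives a constant close to one.

Standard facts used in the proofs are collected in Section VI.

## II. Proof of Lemma 1

We decouple the coordinates with an auxiliary Gaussian vector, as in the Hubbard–Stratonovich transformation. Put
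$$
\boldsymbol\zeta=(\mathbf I-\mathbf G)\boldsymbol\mu,\qquad \chi_i=\zeta_i(\mu_i-\zeta_i),\qquad M_0=M(\delta),\qquad v=-M'(\delta).
$$
By Proposition 1, $0<v<1$ and $v<M_0^2$. We establish four properties.

**(P-1)** $\sum_i\chi_i\ge0$.

The sum equals $\boldsymbol\mu^\top(\mathbf I-\mathbf G)\mathbf G\boldsymbol\mu$, and the eigenvalues of $\mathbf G$ lie in $(0,1]$.

**(P-2)** $\chi_i\le1$ for every $i$.

Integrating the $i$-th partial derivative of the density shows that the marginal density of $\lambda_i$ at zero is
$$
p_i=b_i+(\mathbf G\boldsymbol\mu)_i=b_i+\mu_i-\zeta_i .
$$
Proposition 2 gives $p_i\mu_i\le1$. If $\chi_i>0$, then $0<\zeta_i<\mu_i$, and hence $\chi_i\le\mu_ip_i\le1$.

**(P-3)** $\mu_i\ge M(b_i-\zeta_i)$ for every $i$.

Write $\mathbf I-\mathbf G=\mathbf B\mathbf B^\top$. Given $\boldsymbol\lambda$, draw $\boldsymbol\xi\sim\mathcal N(\mathbf B^\top\boldsymbol\lambda,\mathbf I)$. The joint density is proportional to
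$$
\exp\big(-\tfrac12\|\boldsymbol\lambda\|_2^2-(\mathbf b-\mathbf B\boldsymbol\xi)^\top\boldsymbol\lambda-\tfrac12\|\boldsymbol\xi\|_2^2\big).
$$
Given $\boldsymbol\xi$, the variable $\lambda_i$ is therefore a truncated normal with mean $M(b_i-(\mathbf B\boldsymbol\xi)_i)$. Since $\mathbb E[\mathbf B\boldsymbol\xi]=\boldsymbol\zeta$ and $M$ is convex, Jensen's inequality gives (P-3).

**(P-4)** If $u\triangleq b_i-\delta\ge0$, then
$$
2u+\mu_i-M_0\ge\frac v{M_0}\chi_i . \tag{9}
$$

Drop the index $i$. By (P-3) and the convexity of $M$,
$$
\mu\ge M_0-vu+v\zeta. \tag{10}
$$

Suppose first that $z\triangleq-\zeta\ge0$. Then $\mu+z\ge z$, and (10) gives $\mu+z\ge M_0-u$. Using the first bound when $z\ge M_0$ and the second when $z<M_0$, we obtain $z(\mu+z)/M_0\ge z-u$. Therefore
$$
\frac v{M_0}\chi\le vu-vz\le(2-v)u-vz\le2u+\mu-M_0 .
$$

Suppose next that $\zeta>0$. By (10), $\varepsilon\triangleq u+\mu-M_0-v\zeta$ is nonnegative. Also $\mu-\zeta\le M_0+\varepsilon$.

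- If $v\zeta\le M_0$, then $v\chi/M_0\le v\zeta(M_0+\varepsilon)/M_0\le v\zeta+\varepsilon$.
- If $v\zeta>M_0$, then (P-2) gives $v\chi/M_0\le v/M_0<M_0<v\zeta$.

In both cases $v\chi/M_0\le u+\mu-M_0$, which proves (9).

To conclude, let $\mathcal I=\{i:b_i\ge\delta\}$. For $i\in\mathcal I$, (9) and $H(\delta)=\delta+M_0$ give
$$
b_i^2+b_i\mu_i\ge\delta^2+2\delta(b_i-\delta)+\delta\mu_i\ge\delta H(\delta)+\frac{\delta v}{M_0}\chi_i .
$$
The other indices contribute nonnegative terms to (6). By (P-1) and (P-2), $\sum_{i\in\mathcal I}\chi_i\ge-e$. Since $|\mathcal I|\ge j-e$ and $v/M_0<M_0<H(\delta)$, summation yields (6). ∎

## III. Proof of Lemma 2

We view the residual as a projection onto a polyhedron, as in [15], and use the decomposition into faces and normal cones that underlies Steiner's formula [16]. We then dilate the polyhedron and compare the law of the support size with a pure death process.

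*Stage I: Describe the support size geometrically.*

Let $K=\{\mathbf y:\mathbf a_i^\top\mathbf y\le b_i\text{ for all }i\}$. A vector $\boldsymbol\lambda\ge\mathbf 0$ solves (7) exactly when $\mathbf y=\mathbf z-\sum_i\lambda_i\mathbf a_i$ lies in $K$ and $\boldsymbol\lambda$ is supported on constraints active at $\mathbf y$. Thus $\mathbf y$ is the projection of $\mathbf z$ onto $K$. By Carathéodory's theorem, every sparsest minimizer is basic.

Define $N_{\mathbf b}$ as the dimension of the span $E$ of the active vectors. The set of $\mathbf z$ that project into the relative interior of a given face is the orthogonal product of that interior and its normal cone, which spans $E$. For almost every such $\mathbf z$, the vector $\mathbf z-\mathbf y$ lies in no proper subspace of $E$ spanned by active vectors. Every basic minimizer then has exactly $N_{\mathbf b}$ nonzero entries.

Call $\mathbf b>\mathbf 0$ *generic* if the active vectors are linearly independent at every point of $K$. This property is invariant under scaling. It holds outside finitely many hyperplanes, because a relation $\sum c_i\mathbf a_i=\mathbf 0$ among active vectors forces $\sum c_ib_i=0$.

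It suffices to treat generic $\mathbf b$. To see this, take generic $\mathbf b^{(l)}\ge\mathbf b$ converging to $\mathbf b$, and consider any subsequence along which the minimizers have a fixed support $F$. These minimizers are bounded, since the vectors indexed by $F$ are independent and $\|\sum\lambda_i\mathbf a_i\|_2\le2\|\mathbf z\|_2$. A limit point is a basic minimizer for $\mathbf b$ supported in $F$, and all constraints in $F$ remain active. Hence $N_{\mathbf b}\le|F|\le N_{\mathbf b}$ for almost every $\mathbf z$. Thus $N_{\mathbf b^{(l)}}\to N_{\mathbf b}$ almost surely, and both assertions pass to the limit.

*Stage II: Differentiate the tail probabilities.*

Let $\mathbf b$ be generic. For an index set $F$, let $K_F$ be the part of $K$ on which all constraints in $F$ are active. We consider only those $F$ with $K_F\neq\emptyset$. Then $K_F$ has dimension $k-|F|$, and its facets are the nonempty sets $K_{F\cup\{i\}}$, $i\notin F$.

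Let $E_F$ and $C_F$ be the subspace and the cone generated by $\{\mathbf a_i\}_{i\in F}$. The projection of $K_F$ onto $E_F$ is a single point $\mathbf c_F$. Writing $\mathsf N_E$ for the standard Gaussian measure on a subspace $E$, put
$$
\alpha_F(\theta)=\mathsf N_{E_F^\perp}\big(\theta(K_F-\mathbf c_F)\big),\qquad \beta_F(\theta)=\mathsf N_{E_F}\big(\theta(\mathbf c_F+C_F)\big).
$$
The product structure from Stage I gives
$$
\mathbb P(N_{\theta\mathbf b}=j)=\sum_{|F|=j}\alpha_F(\theta)\beta_F(\theta). \tag{11}
$$
We prove two claims about $T_j(\theta)=\mathbb P(N_{\theta\mathbf b}\ge j)$.

**(C-1)** $T_j'=\sum_{|F|=j}\alpha_F\beta_F'$.

*Proof.* For a pair $F\subset F^+=F\cup\{i\}$, let $\boldsymbol\nu$ be the unit vector in $E_{F^+}\cap E_F^\perp$ with $\boldsymbol\nu^\top\mathbf a_i>0$. Then $\mathbf c_{F^+}=\mathbf c_F+\eta\boldsymbol\nu$ for a real number $\eta=\eta(F,F^+)$. The pair determines two facets:

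- the facet $\eta\boldsymbol\nu+(K_{F^+}-\mathbf c_{F^+})$ of $K_F-\mathbf c_F$, with outer normal $\boldsymbol\nu$;
- the facet $\eta\boldsymbol\nu+(\mathbf c_F+C_F)$ of $\mathbf c_{F^+}+C_{F^+}$, with outer normal $-\boldsymbol\nu$.

Under dilation, these facets move outward at the signed speeds $\eta$ and $-\eta$. The divergence theorem therefore gives
$$
\alpha_F'=\sum_{F^+}\eta\,\varphi(\theta\eta)\,\alpha_{F^+},\qquad \beta_{F^+}'=-\sum_F\eta\,\varphi(\theta\eta)\,\beta_F .
$$
It follows that
$$
\sum_{|F|=l}\alpha_F'\beta_F=-\sum_{|F^+|=l+1}\alpha_{F^+}\beta_{F^+}',
$$
where both sides vanish for $l=k$. Differentiate (11) and sum over all levels $l\ge j$. The sum telescopes to (C-1). □

**(C-2)** $T_j'\le-(j-2e)\,\delta H(\theta\delta)\,(T_j-T_{j+1})$.

*Proof.* Let $|F|=j$, and let $\mathbf G$ be the Gram matrix of $\{\mathbf a_i\}_{i\in F}$. Since $\mathbf a_i^\top\mathbf c_F=b_i$ for $i\in F$,
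$$
\beta_F(\theta)=\frac{\sqrt{\det\mathbf G}}{(2\pi)^{j/2}}\int_{[0,\infty)^j}\exp\Big(-\frac{\theta^2}2\|\mathbf c_F\|_2^2-\theta\mathbf b_F^\top\boldsymbol\lambda-\frac12\boldsymbol\lambda^\top\mathbf G\boldsymbol\lambda\Big)d\boldsymbol\lambda .
$$
Moreover, $\|\mathbf c_F\|_2^2=\mathbf b_F^\top\mathbf G^{-1}\mathbf b_F\ge\|\mathbf b_F\|_2^2$. Lemma 1, applied with $\theta\mathbf b_F$ and $\theta\delta$, gives
$$
-\theta\,\frac{\beta_F'}{\beta_F}\ge\|\theta\mathbf b_F\|_2^2+\theta\mathbf b_F^\top\boldsymbol\mu\ge(j-2e)\,\theta\delta H(\theta\delta).
$$
Insert this into (C-1) and use (11). □

*Stage III: Compare with the binomial law.*

If $k\le2e$, then (8) follows from $N_{\mathbf b}\le k$. Otherwise, put
$$
B_l(\theta)=\mathbb P\big(\operatorname{Bin}(k-2e,q(\theta\delta))\ge l\big).
$$
Since $q'/q=-H$, we have $B_l'=-l\,\delta H(\theta\delta)(B_l-B_{l+1})$. By (C-2), the differences $\Delta_l=T_{l+2e}-B_l$ satisfy
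$$
\Delta_l'\le-l\,\delta H(\theta\delta)(\Delta_l-\Delta_{l+1}),\qquad1\le l\le k-2e. \tag{12}
$$
Here $\Delta_{k-2e+1}=0$. Also $\limsup_{\theta\downarrow0}\Delta_l\le0$, because $B_l\to1$.

If $\Delta_{l+1}\le0$, then (12) shows that $\Delta_l(\theta)/q(\theta\delta)^l$ is nonincreasing, so $\Delta_l\le0$. Downward induction on $l$, evaluated at $\theta=1$, proves (8).

For the last assertion, take instead
$$
B_l(\theta)=\mathbb P\big(\operatorname{Bin}(N_{\theta_0\mathbf b},\,q(\theta\delta)/q(\theta_0\delta))\ge l\big),\qquad\theta\ge\theta_0 .
$$
These functions solve the same linear system and agree with $T_l$ at $\theta_0$. The same induction applies. ∎

## IV. Proof of Theorems 1 and 2

Rescale so that $\sigma=1$. Write $\mathbf Q=\mathbf A^\top\mathbf A$, where $\mathbf A\in\mathbb R^{k\times m}$ has orthonormal rows, and denote its columns by $\mathbf a_i$. Eliminating $\mathbf w$ from (1) leaves
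$$
\min_{\mathbf s}\ \tfrac12\|\mathbf A(\mathbf x-\mathbf s)\|_2^2+\tau\|\mathbf s\|_1. \tag{13}
$$
The vector $\mathbf z=\mathbf A\mathbf g$ is standard normal in $\mathbb R^k$.

*Stage I: Prove Theorem 1.*

Here $\mathbf A\mathbf x=\mathbf z$. Splitting $\mathbf s$ into positive and negative parts turns (13) into (7), with the family $\{\pm\mathbf a_i\}$ and all $b_i=\tau$. An independent subfamily uses each column at most once. Up to signs, its Gram matrix is a principal submatrix of $\mathbf Q$, and is therefore $\preceq\mathbf I$. Lemma 2 with $e=0$ gives (2) and (3).

If the range of $\mathbf D$ is a coordinate subspace, then $\hat{\mathbf s}$ is obtained by soft-thresholding $k$ independent normal variables at level $\tau$. This gives equality in (2). ∎

*Stage II: Prove Theorem 2.*

The optimality conditions give $\mathbf y^0=\mathbf Q(\mathbf x^0-\mathbf s^0)$, $\|\mathbf y^0\|_\infty\le\tau$, and $y_i^0=\tau\operatorname{sign}s_i^0$ on $\mathcal S$. Up to a term independent of $\mathbf s$, the objective in (13) equals
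$$
\tfrac12\|\mathbf z-\mathbf A(\mathbf s-\mathbf s^0)\|_2^2+\sum_i\big(\tau|s_i|-y_i^0s_i\big). \tag{14}
$$
On $\mathcal E$, the summands with $i\in\mathcal S$ vanish in a neighborhood of $\hat{\mathbf s}$. Hence $\hat{\mathbf s}$ is a local, and so global, minimizer of the convex function obtained by deleting them.

Since $\mathbf s^0$ is sparsest, the vectors $\{\mathbf a_i\}_{i\in\mathcal S}$ are independent. Let $\mathbf R$ project onto their orthogonal complement, which has dimension $k-|\mathcal S|$. Minimizing over $\mathbf s_{\mathcal S}$ leaves problem (7) with data $\mathbf R\mathbf z$, vectors $\pm\mathbf R\mathbf a_i$ and offsets $\tau\mp y_i^0$, for $i\notin\mathcal S$.

The Gram condition holds because $\|\mathbf R\mathbf A\|_{\rm op}\le1$. The offsets are nonnegative, and exactly $e$ of them are below $\delta$. On $\mathcal E$, the flagged columns are independent and include those in $\mathcal S$. Thus $\hat{\mathbf s}_{\mathcal S^c}$ gives a basic minimizer with $N'$ nonzero entries, and (8) yields (4). ∎

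## V. Proof of Theorem 3

We combine Stein's identity, in the degrees-of-freedom form of [15], with Maurey's inequality [17]. By equivariance, take $\sigma=1$ and $\mathbf x=\mathbf g$. We may assume that $\mathbf D$ has $d$ independent columns and that $0<d<m$.

We have $\mathbf D\hat{\mathbf w}=\boldsymbol\Pi\mathbf g-\boldsymbol\Pi\hat{\mathbf s}$. The vector $\hat{\mathbf s}$ depends only on $\mathbf Q\mathbf g$, which is independent of $\boldsymbol\Pi\mathbf g$. Hence
$$
\mathbb E\|\mathbf D\hat{\mathbf w}\|_2^2=d+\mathbb E\|\boldsymbol\Pi\hat{\mathbf s}\|_2^2. \tag{15}
$$
Put $\mathbf y=\mathbf Q(\mathbf g-\hat{\mathbf s})$. This is the projection of $\mathbf g$ onto $\operatorname{range}(\mathbf Q)\cap[-\tau,\tau]^m$, and optimality means that $y_i\in\tau\,\partial|\hat s_i|$ for all $i$.

*Stage I: Reduce to unique minimizers.*

Two distinct minimizers differ by a nonzero vector in the range of $\mathbf D$, supported where $|y_i|=\tau$. If every $d$ rows of $\mathbf D$ are independent, this vector has at least $m-d+1$ nonzero entries. The equation $\mathbf D^\top\mathbf y=\mathbf 0$ then places a signed sum of $m-d+1$ rows in the span of the other $d-1$ rows. This can happen only for a null set of matrices.

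Approximate a general $\mathbf D$ by matrices with unique minimizers. These minimizers are bounded, and their limit points are minimizers for $\mathbf D$. Since $\mathbf Q\hat{\mathbf s}$ is unique, the least-norm minimizer also minimizes $\|\boldsymbol\Pi\hat{\mathbf s}\|_2$ among all minimizers. Fatou's lemma and (15) therefore allow us to assume uniqueness.

The map $\mathbf g\mapsto\hat{\mathbf s}$ is then odd. It has at most linear growth, because the flagged columns are independent.

*Stage II: Isolate one entry.*

If $h_i=1$, then $y_i=\hat s_i=0$, and we omit such indices. For any other $i$, put $\kappa_i=\sqrt{1-h_i}$ and $\tau_i=\tau/\kappa_i$. Let $\mathbf u$ be the $i$-th column of $\mathbf Q$ divided by $\kappa_i$, which is a unit vector. Decompose $\mathbf Q\mathbf g=\gamma\mathbf u+\boldsymbol\xi$ into independent orthogonal parts, and set
$$
Y_i=\mathbf u^\top\mathbf y=\frac{y_i}{\kappa_i},\qquad Z_i=\kappa_i\hat s_i,\qquad W_i=\gamma-Y_i-Z_i=\sum_{l\ne i}u_l\hat s_l .
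$$
Expanding $\|\hat{\mathbf s}\|_2^2-\hat{\mathbf s}^\top\mathbf Q\hat{\mathbf s}$ gives
$$
\|\boldsymbol\Pi\hat{\mathbf s}\|_2^2=\sum_ih_i\hat s_i^2-\sum_iZ_iW_i. \tag{16}
$$

Let $\Delta$ denote differences between two data vectors. Then
$$
\langle\Delta\mathbf g,\Delta\mathbf y\rangle=\|\Delta\mathbf y\|_2^2+\sum_l\Delta\hat s_l\,\Delta y_l ,
$$
and each term of the last sum is nonnegative. Keep only $l=i$, and write $\mathbf y^\perp=\mathbf y-Y_i\mathbf u$. This gives
$$
\Delta Y_i\,\Delta W_i\ge\|\Delta\mathbf y^\perp\|_2^2-\langle\Delta\boldsymbol\xi,\Delta\mathbf y^\perp\rangle\ge-\tfrac14\|\Delta\boldsymbol\xi\|_2^2. \tag{17}
$$

Suppose that $Y_i=\tau_i$ at $(\gamma,\boldsymbol\xi)$. For any $z\ge0$, replacing $\hat s_i$ by $z/\kappa_i$ and $\gamma$ by $\gamma-Z_i+z$ preserves both $\mathbf y$ and optimality. By uniqueness, $W_i$ takes a single value $V(\boldsymbol\xi)$ on $\{\gamma:Y_i=\tau_i\}$. Set $V=+\infty$ if this set is empty. Then $(Z_i)_+=(\gamma-\tau_i-V)_+$, and oddness gives
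$$
\begin{aligned}
\mathbb P(Z_i\ne0)&=2\mathbb E\bar\Phi(\tau_i+V), & \mathbb E|Z_i|&=2\mathbb E\Psi_1(\tau_i+V),\\
\mathbb EZ_i^2&=2\mathbb E\Psi_2(\tau_i+V), & \mathbb E[Z_iW_i]&=2\mathbb E[V\Psi_1(\tau_i+V)].
\end{aligned} \tag{18}
$$
All four integrands are read as zero when $V=+\infty$.

Apply (17) to one point with $Y_i=\tau_i$ and the negative of another such point. We obtain
$$
-2\tau_iV(\boldsymbol\xi)-2\tau_iV(\boldsymbol\xi')\le\tfrac14\|\boldsymbol\xi+\boldsymbol\xi'\|_2^2 .
$$
Proposition 4 and the symmetry of $\boldsymbol\xi$ now imply
$$
\mathbb E\exp(-2\tau_iV)\le1. \tag{19}
$$

*Stage III: Prove two scalar inequalities.*

Let $x\ge1.2$ and $1/(2x^2-1)\le c\le1$. Define
$$
\begin{aligned}
G_1(w)&=w\Psi_1(x+w)+c\big[\tfrac12\ell(x)-\bar\Phi(x+w)-x\Psi_1(x+w)\big],\\
G_2(w)&=\Psi_2(x)-\Psi_2(x+w).
\end{aligned}
$$
Both functions vanish at zero and have positive derivative there.

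**(C-3)** For $G\in\{G_1,G_2\}$ and $w\in(-\infty,+\infty]$,
$$
G(w)\ge G'(0)\,\frac{1-\exp(-2xw)}{2x}. \tag{20}
$$

*Proof.* Put $J(w)=\exp(2xw)G'(w)$. Differentiation gives $J'(w)=\exp(2xw)\bar\Phi(x+w)f(w)$, where $f$ is respectively
$$
\begin{aligned}
f_1(w)&=H(x+w)\big(2x+(1-c)w\big)-4xw-2-2(1-c)x^2,\\
f_2(w)&=4xM(x+w)-2 .
\end{aligned}
$$
We first show that $\{f<0\}$ is an interval contained in $(0,\infty)$. For $f_2$, this holds because $M$ decreases and $xM(x)>1/2$ by Proposition 1.

For $f_1$, we have $f_1(0)=2\big(xM(x)+cx^2-1\big)>0$. For $w<0$, the bounds $0<H'<1$ and $H(x)\le x+M(0)<2x$ give
$$
f_1(w)-f_1(0)\ge|w|\big(2x-H(x)\big)\ge0 .
$$
On $[0,\infty)$, the function $f_1$ is convex, since its first term is a product of positive, nondecreasing, convex functions. So $\{f_1<0\}$ is also such an interval.

Now $J(0)>0$ and $J(+\infty)=0$. Hence $J-J(0)$ is nonpositive for $w\le0$, nonnegative on some interval $[0,w_0]$, and nonpositive afterwards. The difference between the two sides of (20) vanishes at zero and has derivative $\exp(-2xw)(J-J(0))$. It remains only to check its value at $+\infty$, which is respectively
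$$
\frac{\Psi_1(x)}{2x}\big(c(2x^2-1)-1\big)\qquad\text{and}\qquad\Psi_2(x)-\frac{\Psi_1(x)}x .
$$
The first is nonnegative by the choice of $c$. For the second, $x\Psi_2(x)/\Psi_1(x)$ is the mean of the density proportional to $u\exp(-u-u^2/(2x^2))$ on $u>0$. This family has a monotone likelihood ratio, so its mean increases with $x$. At $x=1.2$ we have $\Psi_1<0.0562$ and $\Psi_2>0.0476$, so the mean exceeds $1$. □

Apply (C-3) with $x=\tau_i$, $c=1/(2\tau^2-1)$ and $w=V$. By (19), both $\mathbb EG_1(V)$ and $\mathbb EG_2(V)$ are nonnegative. With (18), the first inequality becomes
$$
-\mathbb E[Z_iW_i]\le c\,\Gamma_i,\qquad \Gamma_i\triangleq\ell(\tau_i)-\mathbb P(Z_i\ne0)-\tau_i\mathbb E|Z_i|. \tag{21}
$$
The second gives
$$
\mathbb E\hat s_i^2\le\frac{2\tau_i^2\Psi_2(\tau_i)}{\tau^2}\le2\Psi_2(\tau), \tag{22}
$$
because $(x^2\Psi_2)'=2x\bar\Phi(x)\big(1-2xM(x)\big)<0$ for $x\ge1$.

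*Stage IV: Sum over the entries.*

Almost everywhere, the Jacobian of $\mathbf y$ is the projector onto the direction space of a face of dimension $k-N$. Proposition 5 therefore gives
$$
k-\mathbb EN=\mathbb E\langle\mathbf g,\mathbf y\rangle=\mathbb E\|\mathbf y\|_2^2+\tau\,\mathbb E\|\hat{\mathbf s}\|_1 .
$$
Since $k=\sum_i\kappa_i^2$, this can be written as
$$
\sum_i\big(\mathbb P(Z_i\ne0)+\tau_i\mathbb E|Z_i|\big)=\sum_i\kappa_i^2\big(1-\mathbb EY_i^2\big).
$$
Each $Y_i$ is odd, $1$-Lipschitz in $\mathbf g$, and bounded by $\tau_i$ in absolute value. Proposition 3 gives $1-\mathbb EY_i^2\ge\ell(\tau_i)$, so
$$
\sum_i\Gamma_i\le\sum_ih_i\,\ell(\tau_i)\le d\,\ell(\tau). \tag{23}
$$
Substituting (21)–(23) into (16), and then into (15), proves (5). ∎

## VI. Technical Propositions

**Proposition 1** *(Gaussian hazard rate [18]): On $\mathbb R$, $0<H'<1$ and $H''>0$.*

Since $H'=HM$, the function $M$ is positive, decreasing and convex, with $-M'=1-HM\in(0,1)$. The identity $H''=H(M^2+M')$ gives $-M'<M^2$, that is, $2M^2+xM>1$. In particular, $xM(x)>1/2$ for $x\ge1$.

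**Proposition 2** *(Log-concavity [19]): Marginals and one-dimensional tail functions of log-concave densities are log-concave.*

Consequently, a continuous log-concave density $p$ on $[0,\infty)$ has tail at most $\exp(-p(0)x)$, and its mean $\mu$ satisfies $p(0)\mu\le1$.

**Proposition 3** *(Gaussian isoperimetry [20]): If $f$ is odd and $1$-Lipschitz and $\mathbf g$ is standard normal, then $\mathbb P(|f(\mathbf g)|\ge x)\le q(x)$ for all $x>0$.*

**Proposition 4** *(Maurey's inequality [17]): Let $f_1,f_2:\mathbb R^l\to[-\infty,\infty)$ be measurable, with $f_1(\boldsymbol\xi)+f_2(\boldsymbol\xi')\le\frac14\|\boldsymbol\xi-\boldsymbol\xi'\|_2^2$ for all $\boldsymbol\xi,\boldsymbol\xi'$. Then $\mathbb E[\exp f_1]\,\mathbb E[\exp f_2]\le1$ under the standard Gaussian measure.*

**Proposition 5** *(Stein's identity [21]): If $\mathbf y:\mathbb R^m\to\mathbb R^m$ is Lipschitz and $\mathbf g$ is standard normal, then $\mathbb E\langle\mathbf g,\mathbf y(\mathbf g)\rangle=\mathbb E\operatorname{div}\mathbf y(\mathbf g)$.*

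## VII. Additional Results

### A. False Alarms along a Stream

Suppose that the noise at time $t$ is independent of the past, the current mask and $\mathbf x_t^0$, and that $k_t\le\bar k$. Fix $\delta\in(0,\tau]$, and call time $t$ *quiet* if $\|\mathbf Q_t\mathbf x_t^0\|_\infty\le\sigma(\tau-\delta)$.

At a quiet time, Theorem 2 applies conditionally with $\mathcal S=\emptyset$ and $e=0$. By successive conditioning, the total number of flags at quiet times $t\le T$ is dominated by $\operatorname{Bin}(T\bar k,q(\delta))$. This holds for any subspace update and any forgetting factor.

### B. The Lasso with an Arbitrary Design

Let $\mathbf X\neq\mathbf 0$, and let $\hat{\boldsymbol\beta}$ be a sparsest minimizer of $\frac12\|\sigma\mathbf g-\mathbf X\boldsymbol\beta\|_2^2+\lambda\|\boldsymbol\beta\|_1$. Lemma 2, applied in the range of $\mathbf X$ to the signed columns of $\mathbf X/\|\mathbf X\|_{\rm op}$, gives
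$$
\|\hat{\boldsymbol\beta}\|_0\le_{\rm st}\operatorname{Bin}\Big(\operatorname{rank}\mathbf X,\ q\big(\lambda/(\sigma\|\mathbf X\|_{\rm op})\big)\Big)\qquad\text{for every }\lambda>0 .
$$

### C. Comparison with Residual Thresholding

The binomial law depends on the joint fit in (1). Take $\mathbf D=(1,1)^\top$, and instead flag the least-squares residuals that exceed $\sigma\tau$ in absolute value. Both entries are then flagged with probability $q(\sqrt2\tau)$. This violates (2), since $k=1$. For large $\tau$ it also exceeds $q(\tau)^2$, so even the weaker bound $\operatorname{Bin}(m,q(\tau))$ fails.

### D. Numerical Values and Limitations

Many experiments in [1] use dimension $50$, rank $2$ and 90% observed entries. With $m=45$, $d=2$ and $\tau=3$, Theorem 1 shows that two or more false alarms occur with probability below $0.007$, whatever the subspace.

The table compares (5) with the asymptotic variance ratio $(1-\ell(\tau))/(1-q(\tau))^2$ of the location model [11]. No bound valid for all $\mathbf D$ can be smaller than that ratio. Values are rounded.

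| $\tau$ | $q(\tau)$ | Factor in (5) | Location model, $m\to\infty$ |
|---|---|---|---|
| 1.345 | 0.1786 | 1.178 | 1.053 |
| 2 | 0.0455 | 1.023 | 1.010 |
| 3 | 0.0027 | 1.0007 | 1.0004 |

As $\tau\to\infty$, the two excesses over $1$ are asymptotic to $3q/\tau^2$ and $2q/\tau^2$. The excess risk in (5) is therefore optimal within a factor $3/2+o(1)$.

We have not determined whether the location value is the exact worst case at $\tau=1.345$, or whether the event $\mathcal E$ can be removed from (4).
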